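# Exact Critical Curves for the Multiscale Maximum Likelihood Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walther's multiscale maximum likelihood test for a monotone density is calibrated by an upper bound for the excursions of a Brownian bridge under parabolas of all curvatures. We determine how far this bound can be lowered. At large curvatures, the probability of crossing a nondecreasing curve with bounded crossing intensity obeys a Poisson approximation whose constants are explicit. An integral test follows. For uniform observations the approximation carries over to the test statistic, and it gives closed-form critical values that asymptotically spread the level evenly over the logarithmic scales. We also show that the almost sure bound stated by Walther for uniform samples fails on his range of scales. If the smallest scale is $2n^{-1/2}\exp\{\beta(\log\log n)^3\}$, it fails for $\beta<1/(16|a_1|^3)$ and holds for $\beta>1/(16|a_1|^3)$, where $a_1$ is the largest zero of the Airy function.

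*AMS subject classifications.* Primary 62G10, 60F15; secondary 60G70.

*Key words and phrases.* Multiscale analysis, Grenander estimator, integral test, Airy function, Pickands constant.

## 1 Introduction and overview

We consider the problem of testing $c=0$ in the model

$$f(v)=\exp(\phi(v)+cv),\qquad v\in[0,1], \tag{1}$$

where $f$ is a density, $\phi$ is nonincreasing and $c\ge0$. Walther (2001) computes the MLE of $f$ for each fixed scale $c$, measures its largest increase, and compares the results with a critical curve at all scales at once. In terms of $s=\log(\sqrt n\,c/2)$ his curve is, up to negligible terms,

$$z_q(s)=s^{1/3}+q\,s^{-2/3}\log s, \tag{2}$$

with a constant $q$ found by simulation. It rests on two almost sure upper bounds, one for the excursions of a Brownian bridge under parabolas (his Theorem 1) and one for the statistic itself (his Theorem 2). One stated aim of this form is to treat all scales fairly.

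We prove matching upper and lower bounds for these quantities. The main result identifies the intensity with which a curve is crossed as the scale varies. It tells exactly which nondecreasing curves can replace (2). In particular, the centering in (2) can be lowered by $1.47\ldots s^{-1/3}$, after which Walther's factor $s^{-2/3}\log s$ cannot be improved. The same slack determines the range of scales on which his Theorem 2 holds almost surely.

The closest earlier work treats one curvature at a time. Building on Groeneboom (1989), Hooghiemstra and Lopuhaä (1998) obtained the extreme value limit of the argmax process. Durot, Kulikov and Lopuhaä (2012) deduced the Gumbel limit for the supremum error of Grenander-type estimators. The Airy term in the centering is known from these papers, but they do not describe the dependence between curvatures. The way excursions merge as the curvature changes was studied by Giraud (2001) in the setting of Burgers turbulence.

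For statistics that are linear in the Brownian path, the prototype of our integral test is that of Chung, Erdős and Sirao (1959). The calibration of such statistics across scales is treated by Dümbgen and Spokoiny (2001), Sharpnack and Arias-Castro (2016) and Walther and Perry (2022). The field studied here is not Gaussian. We combine a blocking argument in the tradition of Pickands (1969) with Rice's method of counting upcrossings. The new ingredient is that the speed of an extreme excursion, as the curvature changes, can be read off from Groeneboom's jump process at a single curvature.

Section 2 treats the Brownian problem and section 3 the null distribution of the statistic. Section 4 concerns the almost sure bound. Applications and open questions are in sections 5 and 6. All proofs are in section 7.

## 2 Excursions under parabolas

Let $Y$ be a standard Brownian motion or Brownian bridge on $[0,1]$. For real $a$ and $s$, let $V_s(a)$ be the largest maximizer of $Y(v)-e^s(v-a)^2$ over $v\in[0,1]$. Set

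$$Z_s(a)=e^{2s/3}(V_s(a)-a),\qquad M(s)=\sup_{0\le a\le1}|Z_s(a)|,\qquad R(s)=\tfrac12\sup_{a<a'}\big(Z_s(a')-Z_s(a)\big).$$

Walther's Theorem 1 bounds $M$. The process $R$ is the Brownian counterpart of his test statistic.

Let $a_1\approx-2.338$ be the largest zero of $\mathrm{Ai}$, and put $\kappa=2^{1/3}|a_1|$ and $\gamma=2^{5/3}/\mathrm{Ai}'(a_1)$. Define

$$\Lambda(s,z)=\gamma s^{1/3}\exp\Big(\tfrac23s-\tfrac23z^3-\kappa z\Big),$$

$$\lambda_M(s,z)=\frac{16}{81}\,s\,\Lambda(s,z),\qquad \lambda_R(s,z)=\frac{496}{3645}\,s\,\Lambda(s,z)^2\log\Big(e+\frac1{\Lambda(s,z)}\Big).$$

**Theorem 1.** *Let $S$ be $M$ or $R$, and fix $K<\infty$. As $s_0\to\infty$,*

$$P\big(S(s)\le h(s)\text{ for all }s\in[s_0,s_1]\big)-\exp\Big(-\int_{s_0}^{s_1}\lambda_S(s,h(s))\,ds\Big)\to0,$$

*uniformly over $s_1\in[s_0+1,\infty]$ and over nondecreasing $h$ with $\lambda_S(s,h(s))\le K$ on $[s_0,s_1]$.*

The rational constants have a simple source. An extreme excursion moves with speed approximately $s^{1/3}\xi$, where

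$$\xi=U/2-1/3\quad\text{and $U$ has density $2u$ on }(0,1). \tag{3}$$

The two constants are $4E\xi_+$ and $2E(\xi+\xi')_+$, with $\xi'$ an independent copy of $\xi$.

**Corollary 1.** *Let $S$ be $M$ or $R$ and let $h$ be nondecreasing. The probability that $S(s)>h(s)$ for arbitrarily large $s$ is zero if $\int^\infty\lambda_S(s,h(s))\,ds<\infty$, and one otherwise.*

**Corollary 2.** *Put $S^\circ(s)=\big(S(s)-s^{1/3}+\frac\kappa2s^{-1/3}\big)/(s^{-2/3}\log s)$. Almost surely, as $s\to\infty$,*

$$\limsup M^\circ=\tfrac76,\qquad \limsup R^\circ=\tfrac23,\qquad \liminf M^\circ=\liminf R^\circ=\tfrac16 .$$

Thus the ratio bounded in Walther's Theorem 1 actually tends to $-\infty$ as the curvature grows.

## 3 The null distribution of the test statistic

From now on $X_1,X_2,\ldots$ are iid $U[0,1]$, the distribution at which the test is calibrated. By Proposition 1 of Walther (2001), the MLE in (1) for fixed $c>0$ is $\hat f_n^c(v)=ce^{cv}\hat g_n^c(e^{cv})$. Here $\hat g_n^c$ is the left-continuous Grenander estimator on $(1,\infty)$ computed from the $e^{cX_i}$. His statistic is

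$$T_n(c)=\sup_{X_{(1)}\le v<v'\le X_{(n)}}\tfrac32\big(\hat f_n^c(v')^{1/3}-\hat f_n^c(v)^{1/3}\big).$$

It is used for $c$ between a constant multiple of $n^{-1/2}$ and $n/\log^{10}n$. Accordingly we set

$$R_n(s)=\Big(\frac n{4c}\Big)^{1/3}T_n(c)\quad\text{with }c=\frac{2e^s}{\sqrt n},\qquad s\le\bar s_n:=\log\frac{n^{3/2}}{2\log^{10}n}.$$

**Theorem 2.** *The assertion of Theorem 1 for $S=R$ remains true with $R_n$ in place of $R$ and the same intensity $\lambda_R$, uniformly over $n$ and $s_1$ with $s_0+1\le s_1\le\bar s_n$.*

This characterizes the critical curves that control the fine scales.

**Corollary 3.** *For nondecreasing $h$, let $\pi_n(s_0)=P(R_n(s)>h(s)\text{ for some }s\in[s_0,\bar s_n])$.*

*(a) If $\int^\infty\lambda_R(s,h(s))\,ds=\infty$, then $\pi_n(s_0)\to1$ for every $s_0$.*

*(b) If the integral converges, then $\lim_{s_0\to\infty}\limsup_n\pi_n(s_0)=0$.*

For example, the curve $s^{1/3}-\frac\kappa2s^{-1/3}+qs^{-2/3}\log s$ falls under (b) if $q>2/3$. If $q\le2/3$, it rejects the uniform distribution with probability tending to one.

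## 4 The range of the almost sure bound

Walther's standardized statistic is

$$Q_n(s)=\frac{R_n(s)-s^{1/3}}{s^{-2/3}\log(s+\log2)}.$$

His Theorem 2 states that $\limsup_n\sup_sQ_n(s)<\infty$ almost surely, with $s$ running from a constant to $\bar s_n$. The next theorem shows that this needs a restriction, and identifies it.

**Theorem 3.** *For $\beta>0$ let $Q_n^\beta=\sup\{Q_n(s):\beta(\log\log n)^3\le s\le\bar s_n\}$. Put $\beta_*=1/(16|a_1|^3)$.*

*(a) If $\beta<\beta_*$, then $\limsup_nQ_n^\beta=+\infty$ almost surely.*

*(b) If $\beta>\beta_*$, then $Q_n^\beta\to-\infty$ almost surely.*

The original argument applies the Brownian bound to a different bridge for each $n$, and the random constant in that bound changes with the bridge. Part (a) does not contradict boundedness in probability, which is all that bounded critical values require.

## 5 Applications

**5.1 Equal weights for the scales.** Under the curve (2), the scales in $[s,s+1]$ receive a level of only $\exp(-2\kappa s^{1/3}+O(\log s))$ in the Brownian problem; see (14). Theorem 2 provides an even allocation. Given $\alpha\in(0,1)$, define $h_n$ by

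$$\lambda_R(s,h_n(s))=-\log(1-\alpha)/\bar s_n,$$

and reject if $R_n(s)>h_n(s)$ for some $s\in[\log\log n,\bar s_n]$. The function $h_n$ is increasing, so the rejection probability under the uniform distribution tends to $\alpha$. More generally, an interval covering a fraction $\varphi$ of this range of $s$ produces a rejection with limiting probability $1-(1-\alpha)^\varphi$. This is a limit theorem of the kind introduced by Darling and Erdős (1956).

**5.2 Failure rates.** Walther also applies $T_{n-1}$ to the studentized total time on test statistics. Under a constant failure rate these are distributed as $n-1$ uniform order statistics. Hence Theorem 2, Corollary 3 and the critical values above apply there as well.

## 6 Outlook

The results for $R_n$ concern uniform samples. We have not proved that the uniform distribution is least favorable among monotone densities for the curve $h_n$. The asymptotics are in $\log n$, and we make no claim about their accuracy in moderate samples. The case $\beta=\beta_*$ of Theorem 3 is not treated.

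## 7 Proofs

Below, $C$ and $c_0$ denote positive constants that may change from line to line.

### 7.1 Tools

Let $W$ be two-sided Brownian motion, and let $V(a)$ be the largest maximizer of $W(v)-(v-a)^2$ over $\mathbb R$. We use the following results of Groeneboom (1989, Corollary 3.4, Theorem 4.1 and Lemma 4.2); see also Groeneboom (2011, section 2).

The process $V$ is a Markov pure jump process with locally finitely many jumps. The process $V(a)-a$ is stationary with density $\chi(z)=\frac12g(z)g(-z)$. When $V(a)-a=z$, jumps of size $u>0$ occur at rate

$$2u\,p(u)\,\frac{g(z+u)}{g(z)}\,du. \tag{4}$$

The functions $g$ and $p$ are positive and continuous, and $p(u)\sim(2\pi u^3)^{-1/2}$ as $u\downarrow0$. As $z\to\infty$,

$$g(z)\sim4ze^{-2z^3/3},\qquad g(-z)\sim\tfrac\gamma2e^{-\kappa z},\qquad p(z)\sim2e^{-\kappa z}. \tag{5}$$

We also need two deterministic facts. The function $V_s$ is nondecreasing, $Z_s\ge0$ on $(-\infty,0]$, and $Z_s\le0$ on $[1,\infty)$. It follows that

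$$a<a'\ \text{ and }\ Z_s(a')-Z_s(a)>M(s)\quad\Longrightarrow\quad a,a'\in[0,1]. \tag{6}$$

The second fact is a local version of Walther's Lemma 2.

**Lemma 1.** *Let $Y_1,Y_2$ be continuous on $[0,1]$. Suppose that $Y_1-Y_2$ oscillates by at most $e^s\theta^2$ on every interval of length $\theta$. Then the values of $M(s)$ for the two functions differ by at most $2\theta e^{2s/3}$, and so do those of $R(s)$.*

**Proof.** Let $r=V^1_s(a)$ and $l<r-\theta$. Moving the center from $a$ to $a+\theta$ favors $r$ over $l$ by $2e^s\theta(r-l)$. Replacing $Y_1$ by $Y_2$ costs at most $e^s\theta(r-l+\theta)$, which is smaller. Hence $V_s^1(a)\le V_s^2(a+\theta)+\theta$. Exchanging the two functions, we get

$$Z_s^2(a-\theta)-2\theta e^{2s/3}\le Z_s^1(a)\le Z_s^2(a+\theta)+2\theta e^{2s/3}.$$

Both claims follow, using the sign of $Z_s^2$ outside $[0,1]$ in the case of $M$. □

In particular, passing from $W$ to the bridge $W(v)-vW(1)$ changes $M(s)$ and $R(s)$ by at most $2|W(1)|e^{-s/3}$. This is negligible in Theorem 1, its corollaries and (9) below. In sections 7.2–7.5 we therefore take $Y=W$ on $[0,1]$.

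### 7.2 Reduction to independent cells

Let $s$ be large and consider the scales $t\in[s,2s]$. Put

$$x=s^{1/3},\qquad \varepsilon_s=\exp(-x^{3/2}),\qquad N=\lceil e^{s/3}\rceil,\qquad L(t)=t^{1/3}-2t^{-1/3}.$$

Divide $[0,1]$ into consecutive cells $J_1,\ldots,J_N$ of equal length. A star, as in $V_t^*$ and $Z_t^*$, indicates maximization over $\mathbb R$.

Call $(a,t)\in[0,1]\times[s,2s]$ a *high point* if $|Z_t(a)|$ or $|Z_t^*(a)|$ exceeds $L(t)$. Its *center* is $a$, its *foot* is the corresponding maximizer, and its *sign* is that of the foot minus the center. Call a jump of $V_t^*$ *wide* if its size is at least $x^{2/3}e^{-2t/3}$ and it takes $Z_t^*$ into $(L(t),2x]$. Every statement about the positive sign has a mirror image for the negative sign.

**Lemma 2.** *There are events $G_i$ with $P(G_i^c)\le\varepsilon_s/N$ on which:*

*(i) $|Z_t^*(a)|\le4x$ for all $a\in[-1,2]$ and $t\in[s,2s]$;*

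*(ii) no high point has its center within $e^{-s/2}$ of an endpoint of $J_i$;*

*(iii) any two high points with centers in $J_i$ have the same sign, scales $t,t'$ within $2x^{-2/3}$, and feet within $2x^{1/2}e^{-2t/3}$ of each other.*

*The probability that $J_i$ contains the center of a high point is at most $e^{Cx}/N$. For each $t$, the number $\nu$ of wide jumps in $J_i$ satisfies $E[\nu;G_i^c]\le\varepsilon_s/N$.*

**Proof.** Let $G_0$ be the event that (i) holds and that

$$|W(r)-W(l)|\le s\,(|r-l|\vee e^{-2s})^{1/2}\quad\text{for }r,l\in[-2,3].$$

Then $P(G_0^c)\le e^{-10s}$. For the increments this is a standard Gaussian bound. For (i), use as in Walther's proof that $V_t^*(a)$ is monotone in $a$ and $|V_t^*(a)-a|$ is monotone in $t$. It suffices to have $|Z_t^*(a)|\le3x$ on a grid of mesh $1/s$ in $t$ and $e^{-2s}$ in $a$. By (5), this fails at each grid point with probability at most $e^{-17s}$.

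On $G_0$ we have $V_t=V_t^*$ on $[0,1]$, except within $4xe^{-2s/3}$ of $0$ and $1$. By monotonicity, all feet are then within $8xe^{-2s/3}$ of their centers.

Put $w_t=L(t)e^{-2t/3}$ and define the standard normal variables

$$\zeta^\pm(r,t)=(3/w_t^3)^{1/2}\int_0^{w_t}\big(W(r)-W(r\mp v)\big)\,dv .$$

They are Wiener integrals of triangular kernels, nonnegative for $\zeta^+$ and nonpositive for $\zeta^-$. At a high point with foot $r$ and sign $\pm$, maximality gives $W(r)-W(r\mp v)\ge e^tv(2w_t-v)$ for $0\le v\le w_t$. Therefore $\zeta^\pm(r,t)\ge(\frac43L(t)^3)^{1/2}$.

Consider the lattice of triples $(r,t,\pm)$ with $t\in s^{-10}\mathbb Z\cap[s,2s]$, $r\in s^{-10}w_t\mathbb Z$, and $r$ within $3e^{-s/2}$ of $J_i$. Mark a triple if

$$\zeta^\pm(r,t)\ge b_t:=\big(\tfrac43(t-7t^{1/3})\big)^{1/2}.$$

On $G_0$, rounding to the lattice changes $\zeta^\pm$ by $O(s^{-4})$. Since $L(t)^3\ge t-6t^{1/3}$, every high point in question yields a marked triple.

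A triple is marked with probability at most $e^{-2t/3+Cx}$. So the expected number of marked triples is at most $e^{Cx}/N$. The expected number within $3e^{-s/2}$ of the endpoints of $J_i$ is at most $e^{-s/2+Cx}$.

Call two triples with $t\le t'$ *separated* unless they have the same sign, $t'-t\le x^{-2/3}$ and $|r-r'|\le x^{1/2}e^{-2t/3}$. We bound the expected number of separated marked pairs. Pairs with correlation $\varrho\le0$ contribute at most $e^{Cx}/N^2$, by Slepian's inequality.

The other pairs have the same sign and overlapping kernels. Each $(r',t',\pm)$ has only $s^{O(1)}$ such partners with $t\le t'$. By the rearrangement inequality, $\varrho$ is largest when $r=r'$. Hence

$$\varrho\le\tfrac12\sqrt\omega\,(3-\omega)\le1-(1-\sqrt\omega)^2,\qquad \omega:=w_{t'}/w_t\le e^{-(t'-t)/2}.$$

If $t'-t>x^{-2/3}$, this gives $1-\varrho\ge c_0x^{-4/3}$. Otherwise there is an interval of length $x^{1/2}e^{-2t/3}$ on which one kernel vanishes and the other has modulus at least $w_t^{-1/2}$. Then $1-\varrho\ge c_0x^{-1/2}$.

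Since $\varrho(b_{t'}/b_t-1)=O(1/s)$, in both cases $b_t-\varrho b_{t'}\ge(1-\varrho)b_t/2$. The bivariate Chernoff bound shows that both triples are marked with probability at most

$$\exp\Big(-\frac{b_{t'}^2}2-\frac{(b_t-\varrho b_{t'})^2}{2(1-\varrho^2)}\Big)\le\exp\Big(-\frac{b_{t'}^2}2-c_0x^{5/3}\Big).$$

The expected number of separated marked pairs is thus at most $\exp(-c_0x^{5/3})/N$.

Let $G_i$ be the part of $G_0$ on which there is no such pair and no marked triple within $3e^{-s/2}$ of the endpoints of $J_i$. This gives (i)–(iii). Finally, $\nu\le e^{2s}$ always. On $G_0$, distinct wide jumps yield separated marked triples, so $\nu$ is at most one plus the number of separated marked pairs. The last claim follows. □

On $G_i$ define

$$m_i^\pm(t)=L(t)\vee\sup_{a\in J_i}\pm Z_t(a).$$

By (i) and (ii), using $Z^*$ gives the same functions.

These functions are $Cx$-Lipschitz. To see this, take a positive high point $(a,t)$ with $a\in J_i$ and foot $r$, and let $|t'-t|\le1$. Put $\rho=9xe^{-2t/3}$ and $a'=a+|1-e^{t-t'}|\rho$, so that $a'\in J_i$ by (ii). The function $e^{t'}(v-a')^2-e^t(v-a)^2$ is nonincreasing on $[a-\rho,a+\rho]$, and $V_{t'}^*(a')\ge a-\rho$ by (i). Hence $V_{t'}^*(a')\ge r$, and $Z_{t'}^*(a')\ge Z_t^*(a)-Cx|t-t'|$.

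We extend the definition off $G_i$ so that it depends only on the increments of $W$ in $J_i$. Maximize over $J_i$, and use only centers at distance at least $e^{-s/2}$ from its endpoints. Then reset both functions to $L$ unless the following hold:

- both are $Cx$-Lipschitz;
- at most one of them ever exceeds $L$, and it does so on a set of diameter at most $2x^{-2/3}$.

This changes nothing on $G_i$. The pairs $(m_i^+,m_i^-)$, $1\le i\le N$, are now independent and always have these two properties.

### 7.3 Height and speed of an extreme excursion

Let $m$ be one of the $m_i^\pm$, and put $d=x^{-2}\sqrt{\log s}$. Call $m$ *regular at $t$* if, for $0\le\tau\le t-s$,

$$m(t-\tau)\le L(t-\tau)\vee\min\big\{m(t)-\tau(m'(t)-\sqrt x),\ \ m(t)+d-\tau x/30\big\}. \tag{7}$$

**Lemma 3.** *For almost every $t\in[s,2s]$, consider the law of $(m(t),m'(t),1\{m\text{ is regular at }t\})$ restricted to $m(t)>L(t)$. It is within $O(\varepsilon_s/N)$ in total variation of a measure with the following properties.*

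*(a) The first coordinate has density $(2+o(1))\,t^{2/3}\Lambda(t,y)/N$ on $(L(t),t^{1/3}+1)$, and no mass elsewhere.*

*(b) Given $y$, the second coordinate is $O(x)$, and after division by $t^{1/3}$ it converges in law to the variable $\xi$ in (3).*

*(c) Given $y$, the third coordinate equals one with probability $1-o(1)$.*

*These statements are uniform in $t$ and $y$. The assertion about the first coordinate holds for every $t$.*

**Proof.** We treat $m=m_i^+$ in four steps.

*The speed.* For $l<r$ put

$$D_{l,r}(t)=e^{2t/3}\,\frac{r-l}2+e^{-t/3}\,\frac{W(r)-W(l)}{2(r-l)}.$$

Comparing the objective function at $l$ and $r$ shows the following. If $r$ is a maximizer for $(a,t)$, then $e^{2t/3}(r-a)\le D_{l,r}(t)$. If $l$ is a maximizer, the reverse inequality holds.

On $G_i$, a value $y=m(t)>L(t)$ is attained at a jump of $V_t^*$ from some $l$ to some $r$. Thus $y=D_{l,r}(t)$.

A maximizer $r$ at one curvature is the unique maximizer, for a suitable center, at any larger curvature: add a multiple of $(v-r)^2$ to the touching parabola. So $l$ and $r$ lie in the locally finite range of $V^*_{2s+1}$, and only finitely many functions $D_{l,r}$ occur. Consequently, at almost every $t$ with $m(t)>L(t)$,

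$$m'(t)=D_{l,r}'(t)=u/2-y/3,\qquad u:=e^{2t/3}(r-l).$$

*The intensity of jumps.* Fix $t$ and use Brownian scaling to turn $V_t^*$ into $V$. The cell then has length $e^{2t/3}/N$. By (4), jumps of size $u$ that take $V(a)-a$ to $y$ have intensity $\chi(y)\Gamma_y(u)\,dy\,du$ per unit length, where

$$\Gamma_y(u)=2u\,p(u)\,g(u-y)/g(-y).$$

By (5), $\Gamma_y(u)=(4+o(1))u$ uniformly on $[\sqrt y,y-\sqrt y]$, and the remaining $u$ carry mass $O(y^{3/2})$. So $\int\Gamma_y\sim2y^2$, and $u/y$ converges in law to $U$.

Jumps with $y\ge t^{1/3}+1$ have total intensity at most $e^{-x^2}/N$ in the cell. Jumps with $u>8x$ do not occur on $G_i$. After discarding both kinds, the intensity of $(y,u/2-y/3)$ on $y>L(t)$ has properties (a) and (b).

*Typical jumps.* Shift the jump to $a=0$, so that $V(0-)=y-u$ and $V(0)=y$. Call it *typical* if

$$x^{2/3}\le u\le y,\qquad V(1)=y,\qquad V(y/2)\le y+1/x,\qquad V(-d)\le y/4 .$$

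Given $y$, a jump is typical with probability $1-o(1)$. The first condition was just dealt with.

For the next two, use the strong Markov property. On $[0,y/2]$ the state $z=V(a)-a$ is at least $y/2$, so the rate (4) is at most $Cu^{-1/2}e^{-z^2u}du$. Hence the total jump rate is $O(1/x)$, and $E[V(y/2)-y]=O(x^{-2})$.

For the last condition, reflect $W$. Read backwards, $V$ jumps down by $u$ from state $z$ at rate $\Gamma_z(u)\,du$. As long as $V(a)>y/4$ and $a\in[-d,0)$, the jumps with $z-u\in[y/10,y/5]$ have total rate at least $c_0x^2$. So the condition fails with probability at most $\exp(-c_0x^2d)=o(1)$.

*A typical jump controls the coarser scales.* Suppose that a typical jump occurs on $G_i$. Consider a high point in the cell at scale $t-\tau$, $\tau\ge0$, with $Z^*$-value $H$ and rescaled foot $r'$. By (iii), its sign is positive, $\tau\le2x^{-2/3}$ and $|r'-y|\le2\sqrt x$. Since $r'$ is in the range of $V$ and $u\ge x^{2/3}$, we have $r'\ge y$.

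Write $\sigma=1-e^{-\tau}$. The two inequalities for $D_{l,r'}$ show that, whenever $l<r'$ maximizes $W(v)-(v-a)^2$,

$$e^{-\tau/3}H\le r'-a-\sigma(r'-l)/2 .$$

We deduce that

$$e^{-\tau/3}H\le\min\{y-\sigma(u/2-4),\ \ y+d-\sigma(3y/8-4)\}. \tag{8}$$

There are three cases.

- If $r'>V(y/2)$, take $(a,l)=(y/2,V(y/2))$. The resulting bound $y/2+2\sqrt x$ is below the right side of (8).
- If $y<r'\le V(y/2)$ and $\sigma<1/(4x)$, take $(a,l)=(1,y)$. The bound is at most $y-1/2$, while the right side of (8) is at least $y-1/4$.
- In the remaining cases $r'\le y+4\sigma$. Take $(a,l)=(0,y-u)$ and $(a,l)=(-d,V(-d))$.

For $\tau=0$ these cases show that the typical jump is the only one attaining $m(t)$. Expanding (8), with error $O(\tau+x\tau^2)=O(\tau x^{1/3})$, gives (7).

To finish, restrict the law in the lemma to $G_i\cap\{m(t)<t^{1/3}+1\}$. Add to it the intensity of typical jumps occurring on $G_i^c$, with third coordinate one. Typical jumps are wide, so these changes have mass $O(\varepsilon_s/N)$ by Lemma 2. In its first two coordinates the resulting measure is dominated by the intensity of all retained jumps. Its part with third coordinate one dominates the intensity of typical jumps. This proves (a)–(c). □

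### 7.4 A short interval of scales

Define

$$\tilde M=\max_{i,\pm}m_i^\pm,\qquad \tilde R=\max_{i<j}\tfrac12(m_i^-+m_j^+),\qquad G=\bigcap_iG_i .$$

Note that $P(G^c)\le\varepsilon_s$.

**Proposition 1.** *Fix $K$ and let $S$ be $M$ or $R$. Let $I=[t_0,t_0+\delta]\subset[s,2s]$ with $1/x\le\delta\le2x^{-1/2}$, and suppose $e^{-Kx}\le\lambda_S(t_0,z)\le K$. Then, uniformly as $s\to\infty$,*

$$P(\sup_IS>z)\sim P(\sup_I\tilde S>z)\sim\delta\,\lambda_S(t_0,z). \tag{9}$$

*The part of $G$ on which exactly one of the two events occurs has probability $o(\delta\lambda_S(t_0,z))$.*

**Proof.** Put $\eta=1/s$ and $\Lambda=\Lambda(t_0,z)$. Changing $t$ within $I$, or the level by $O(\eta)$, multiplies $\Lambda$ by $1+o(1)$. Define $z_0$ by $\Lambda(t_0,z_0)=1$. Since $\kappa/2<2$, we have $L+c_0/x<z_0<z<t_0^{1/3}+C/x$ on $I$. The total variation errors of Lemma 3 contribute at most $\varepsilon_se^{Cx}$ below, and we omit them.

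Every Lipschitz function $F$ on $I$ satisfies

$$1\{\sup_IF>z\}\le1\{F(t_0)>z-\eta\}+\frac1\eta\int_IF'_+\,1\{z-\eta<F\le z\}\,dt, \tag{10}$$

$$1\{\sup_IF>z\}\ge\frac1\eta\int_IF'_+\,1\{z<F(t)\le z+\eta,\ F(t)=\max_{[t_0,t]}F\}\,dt. \tag{11}$$

For (11), note that the integral is at most the increase of the running maximum inside $(z,z+\eta]$.

We will need the constants

$$E\xi_+=\int_{2/3}^12u\Big(\frac u2-\frac13\Big)du=\frac4{81},$$

$$E(\xi+\xi')_+=2\int_0^1\!\!\int_0^1(1-a)(1-a')\Big(\frac23-a-a'\Big)_+da\,da'=\frac{248}{3645}.$$

*The case $S=M$.* Apply (10) to $\tilde M$. By Lemma 3 the first term has expectation $O(\Lambda)=o(\delta\lambda_M)$. Summing over the $2N$ functions, the second has expectation at most

$$(1+o(1))\,\delta\cdot2\cdot2t_0^{2/3}\Lambda\cdot t_0^{1/3}E\xi_+\sim\delta\lambda_M .$$

For the lower bound fix $\varepsilon>0$. In (11), count only the event that one function is regular at $t$, has value in $(z,z+\eta]$ and speed at least $\varepsilon x$, while all other cells stay at or below $z$ on $I$. The last condition is independent of the others and has probability $1-o(1)$ by the upper bound. These events are disjoint for different functions. By (7), each implies that $\tilde M$ is at its running maximum. Letting $\varepsilon\downarrow0$ gives the matching bound. Finally, $\tilde M=M\vee L$ on $G$.

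*The case $S=R$: upper bound.* Put $\ell=\log(1/\Lambda)$, so that $c_0\log s\le\ell\le Cx$ and $z-z_0\sim\ell/(2t_0^{2/3})$. The second derivative of $\log\Lambda$ in the level is $O(x)$. Hence

$$\Lambda(t,y_1)\Lambda(t,y_2)\sim\Lambda^2\quad\text{if }y_1+y_2=2z+O(\eta)\text{ and }|y_1-z|\le C/x. \tag{12}$$

Let $\mathcal H=\{\sup_I\tilde M\le2z-z_0\}$. By (12) and the first case, $P(\mathcal H^c)=O(\delta s\Lambda^2)=o(\delta\lambda_R)$.

On $G\cap\mathcal H$ the two events in (9) coincide. Indeed, by (6), an exceedance of $R$ comes from centers $a<a'$ in $[0,1]$. Both $-Z_t(a)$ and $Z_t(a')$ must exceed $z_0$, so by (iii) the centers lie in different cells. Conversely, in an exceedance of $\tilde R$ both terms exceed $z_0>L$.

Apply (10) to $\tilde R$ on $\mathcal H$. The first term has expectation $O(\ell\Lambda^2)=o(\delta\lambda_R)$. In the second, the maximizing pair has heights $y_1,y_2\le2z-z_0$ with $2z-2\eta<y_1+y_2\le2z$. This region has area $(4+o(1))(z-z_0)\eta$. By independence, Lemma 3 and (12), the expectation is at most

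$$(1+o(1))\,\frac\delta\eta\cdot\frac{N^2}2\cdot\frac{4t_0^{4/3}\Lambda^2}{N^2}\cdot4(z-z_0)\eta\cdot\frac{t_0^{1/3}}2E(\xi+\xi')_+\sim\delta\lambda_R . \tag{13}$$

*The case $S=R$: lower bound.* Fix $\varepsilon>0$ and $t\in I$. For $i<j$ write $y_1=m_i^-(t)$ and $y_2=m_j^+(t)$. Let $A_{ij}$ be the event that:

- both functions are regular at $t$, and their speeds sum to at least $\varepsilon x$;
- $y_1,y_2\ge z_0+\varepsilon(z-z_0)$ and $(y_1+y_2)/2\in(z,z+\eta]$.

Let $B_{ij}$ be the event that the versions of $\tilde M$ and $\tilde R$ formed without cells $i$ and $j$ satisfy

$$\sup_I\tilde R\le z,\qquad\sup_I\tilde M\le2z-z_0,\qquad\tilde M(t-\tau)\le z_0+d+\tau x/60\quad(0\le\tau\le t-t_0).$$

This event is independent of $A_{ij}$ and has probability $1-o(1)$. The first two conditions were handled above. For the third, use the Lipschitz property and Lemma 3 at $\tau=0,1/s,2/s,\ldots$. It fails with probability at most $C\sum_{k\ge0}\exp(-c_0(x^2d+k))+o(1)=o(1)$.

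On $A_{ij}\cap B_{ij}$, consider a sum of two values that enters the definition of $\tilde R(t-\tau)$. Call a value *foreign* if it equals $L(t-\tau)$ or comes from another cell. The only possible other values are those of $m_i^-$ and $m_j^+$.

- If neither value is foreign, the first bound in (7) shows that the sum is at most $y_1+y_2$.
- If exactly one is foreign, the second bound in (7) shows that the sum is at most $\max(y_1,y_2)+z_0+2d$. This is less than $y_1+y_2$, because $d=o(z-z_0)$.
- If both are foreign, the sum is at most $2z$.

So $\tilde R$ is at its running maximum at $t$, and $(i,j)$ is the only maximizing pair. In particular the events $A_{ij}\cap B_{ij}$ are disjoint. Insert them in (11), compute as in (13), and let $\varepsilon\downarrow0$. □

### 7.5 Proofs of Theorem 1 and Corollaries 1 and 2

Write $\lambda=\lambda_S$. It decreases in $z$, and $0<\partial_s\log\lambda\le2$ for large $s$. Hence the curves $\underline h$ and $\overline h$ defined by $\lambda(s,\underline h(s))=1$ and $\lambda(s,\overline h(s))=s^{-2}$ are increasing.

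**Proof of Theorem 1.** Partition $[s_0,s_1]$ into intervals $I_k=[t_k,t_{k+1}]$ of lengths $\delta_k=(1+o(1))t_k^{-1/6}$. By (9) and a union bound, $S$ crosses $\overline h$ with probability $o(1)$. We may therefore replace $h$ by $h\wedge\overline h$, which changes the integral by at most $1/s_0$.

For levels $z_k$ put $w_k=\delta_k\lambda(t_k,z_k)$ and $w=\sum w_k$. The choices $z_k=h(t_k)$ and $z_k=h(t_{k+1})$ bracket the event in the theorem. Their sums $w$ bracket the integral up to factors $1+o(1)$. They also agree with each other up to such factors and two end terms of size $o(1)$.

It thus suffices to prove, for levels with $c_0t_k^{-2}\le\lambda(t_k,z_k)\le C$, that

$$P(\sup_{I_k}S\le z_k\text{ for all }k)=e^{-w}+o(w)+o(1).$$

This settles the case of bounded $w$. If $w$ exceeds a large constant $A$, stop at the first $k$ at which the partial sum exceeds $A$. Both terms in the theorem are then at most $e^{-A}+o(1)$.

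*Intervals within one range $[s,2s]$.* Remove the last piece of length $3x^{-2/3}$ from each $I_k$, and replace $S$ by $\tilde S$. By Proposition 1 this changes the probability by $o(w)+O(\varepsilon_s)$.

Each cell now exceeds $L$ on at most one of the shortened intervals, and does so with total probability $p_0\le e^{Cx}/N$. Hence the joint law of its restrictions to these intervals is within $p_0^2$, in total variation, of the product of the marginals. At a cost $Np_0^2\le\varepsilon_s$, we may therefore treat the intervals as independent. By (9), the probability equals

$$\prod_k\big(1-(1+o(1))w_k\big)+o(w)+O(\varepsilon_s)=e^{-w}+o(w)+O(\varepsilon_s).$$

*The general case.* Inside each range $[(5/4)^j,(5/4)^{j+1}]$ choose a gap of length $(5/4)^{j/2}$. By averaging, we can arrange that the $I_k$ meeting the gap carry a fraction $O((5/4)^{-j/2})$ of the weight of those meeting the range. Discard these $I_k$, at a cost $o(w)$. The others fall into groups between consecutive gaps, and each group lies in a range $[s,2s]$.

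Let $Y_j$ be the linear interpolation of $Y$ at the multiples of $2^{-j}$, and put $j(\mu)=\lfloor2\mu/(3\log2)\rfloor$. To the group between gaps with midpoints $\mu<\mu'$ attach the process $Y_{j(\mu')}-Y_{j(\mu)}$. By Lévy's construction of Brownian motion, these processes are independent.

Outside an event of probability at most $e^{-j}$, the slopes of $Y_j$ are bounded by $j2^{j/2}$, and $\|Y-Y_j\|_\infty\le j2^{-j/2}$. Every scale $t$ in the group is at distance at least $c_0\sqrt t$ from $\mu$ and $\mu'$. So Lemma 1 applies with $\theta=e^{-2t/3}/t$. It shows that replacing $Y$ by the attached process changes $S(t)$ by at most $2/t$.

Shifting $z_k$ by $O(1/t_k)$ multiplies $w_k$ by $1+o(1)$. We may thus pass to the independent processes, evaluate each factor by the previous step, and multiply. The additive errors sum to $o(w)+o(1)$, because the groups grow geometrically. □

**Proof of Corollary 1.** If $\lambda(t,h(t))\ge1$, then $\lambda(s,h(s))\ge e^{-2}$ on $[t-1,t]$. So a convergent integral forces $\lambda(s,h(s))<1$ eventually, and Theorem 1 applies with $s_1=\infty$.

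By the same observation, a divergent integral remains divergent for $h\vee\underline h$. Theorem 1 then shows that the probability of no crossing after $s_0$ tends to zero. This probability is nondecreasing in $s_0$, so it is zero for every $s_0$. □

**Proof of Corollary 2.** For $h(s)=s^{1/3}-\frac\kappa2s^{-1/3}+qs^{-2/3}\log s$ we have $\Lambda(s,h(s))\sim\gamma s^{1/3-2q}$. The integral of $\lambda_M$ converges exactly when $q>7/6$, and that of $\lambda_R$ exactly when $q>2/3$. This gives the upper limits.

If $q>1/6$, Lemma 3 gives $P(M(s)>h(s))\to0$. Since $R\le M$, both lower limits are at most $1/6$.

Now let $q<1/6$ and $t\in[s,2s]$. By Lemma 3 and independence, except with probability $2\exp(-c_0s^{1/3-2q})$ there are $i\le N/2<j$ with $m_i^-(t)>h(t)$ and $m_j^+(t)>h(t)$. Take a union bound over a grid of mesh $1/s$. Between grid points the Lipschitz property loses only $O(s^{-2/3})$. The Borel–Cantelli lemma along $s=2^k$ gives $\liminf R^\circ\ge q$. □

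### 7.6 Proofs of Theorem 2 and Corollary 3

Let $F_n$ be the empirical cdf and $\mathbb U_n(v)=\sqrt n(F_n(v)-v)$. By Bernstein's inequality on a geometric grid and the Borel–Cantelli lemma, almost surely for all large $n$,

$$X_{(1)}\le n^{-1}\log^2n,\qquad F_n(v)\le1.1\,v\ \text{ for }v\ge n^{-1}\log^2n.$$

We assume these inequalities in the following deterministic lemma.

**Lemma 4.** *Let $Y$ be continuous with $\|\mathbb U_n-Y\|_\infty\le\Delta/\sqrt n$, where $\log n\le\Delta\le C\log^2n$. Let $1\le s\le\bar s_n$ and $x=s^{1/3}$, and suppose $M(s)\le1.5x$. Then for $n\ge n_0(C)$,*

$$\big|\max(R_n(s),0.9x)-\max(R(s),0.9x)\big|\le6\Delta^{1/2}(\log n)^{-5/3}.$$

**Proof.** Put $k=e^s=\sqrt nc/2$, $\rho=1.5xk^{-2/3}$ and $\theta=2\Delta^{1/2}(\log n)^{-5/3}k^{-2/3}$. From $s\le\bar s_n$ we get

$$k\theta^2\ge4\Delta/\sqrt n,\qquad\theta=o(\rho),\qquad c\rho^2=o(\theta),\qquad\theta\ge n^{-1}\log^2n.$$

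Write $\hat f(v)=\hat f_n^c(v)=e^{c(v-A(v))}$ on $(0,X_{(n)}]$, with $A$ nondecreasing. Consider the maximizers over $[0,1]$ of $F_n(v)-e^{c(v-a)}/c$, and let $\hat V(a)$ be the largest. The concave majorant characterization of the Grenander estimator gives two facts. First, $A(v)\le a$ if and only if $v\le\hat V(a)$. Second, $v$ lies between two maximizers for $a=A(v)$.

The maximizers are also those of $\mathbb U_n(v)-\psi(v-a)$, where $\psi'(v)=2k(e^{cv}-1)/c$. We claim that each of them is at most $V_s(a+\theta)+\theta$, and, if $a\in[0,1]$, at least $V_s(a-\theta)-\theta$.

For the first bound let $r=V_s(a+\theta)$. Since $\psi'(v)\ge2kv$, the point $r$ beats any $v>r+\theta$ by at least $2k\theta^2-2\Delta/\sqrt n>0$.

For the second let $r=V_s(a-\theta)$, so that $r\le a+\rho$. On $|v|\le7\rho$ we have $\psi'(v)\le2k(v+\theta/2)$. So $r$ beats any $l\in[a-7\rho,r-\theta)$ by at least $k\theta^2-2\Delta/\sqrt n>0$. A point $l<a-7\rho$ is beaten by $V_s(l+2\rho)\in[l+\rho,l+3\rho]$: there $Y$ is smaller by at most $4k\rho^2$, while the penalty is smaller by at least $7k\rho^2$. This proves the claim.

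*Upper bound for $R_n$.* Note that $(n/4c)^{1/3}=k^{2/3}/c$. For $v<v'$ put $a=A(v)$, $a'=A(v')$ and

$$\Xi=\frac{3k^{2/3}}{2c}\big(e^{c(v'-a')/3}-e^{c(v-a)/3}\big).$$

If $a,a'\in[0,1]$, the claim gives $|v-a|,|v'-a'|\le\rho+2\theta$. Linearizing the exponentials costs $O(k^{2/3}c\rho^2)$, and the claim then yields $\Xi\le R(s)+3k^{2/3}\theta$.

In all other cases $\Xi\le0.9x$. If $a<0\le a'$, then $\hat f(v)\ge1$ and $v'-a'\le\rho+2\theta$, so $\Xi\le(0.75+o(1))x$. The case $0\le a\le1<a'$ is symmetric.

For the last two cases we use $\Xi\le\frac12k^{2/3}(v'-v)\hat f(v')^{1/3}$, which holds because $A$ is nondecreasing. If $a>1$, then $\hat f(v')\le1$ and $v>\hat V(1)\ge1-\rho-2\theta$. If $a'<0$, then $v'\le\hat V(0)\le\rho+2\theta$ and

$$v'\hat f(v')\le e^{cv'}\int_0^{\hat V(0)}\hat f=e^{cv'}F_n(\hat V(0))\le(1.1+o(1))\rho.$$

Both cases give $\Xi\le0.8x$.

*Lower bound for $R_n$.* Suppose $a<a'$ and $Z_s(a')-Z_s(a)>1.8x$. By (6), $a,a'\in[0,1]$. Also $Z_s(a')\ge0.3x$, so $a'+\theta\le1$. Take $v=V_s(a)+2\theta$ and $v'=\hat V(a'+\theta)\ge V_s(a')-\theta$. Then

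$$X_{(1)}\le v<v'\le X_{(n)},\qquad A(v)>a-\theta,\qquad A(v')\le a'+\theta.$$

Linearizing again gives $R_n(s)\ge\frac12(Z_s(a')-Z_s(a))-3k^{2/3}\theta$. □

**Proof of Theorem 2.** Note that $s_0\to\infty$ forces $n\to\infty$. By Komlós, Major and Tusnády (1975), there is a bridge $Y$ such that $\|\mathbb U_n-Y\|_\infty\le C\log n/\sqrt n$ with probability tending to one. By Corollary 2, $M(s)\le1.5s^{1/3}$ for all $s\ge s_0$ with probability tending to one.

The error in Lemma 4 is then $e_n=O((\log n)^{-7/6})$, which is $o(s^{-2/3})$ uniformly in $s\le\bar s_n$. The bound on $\lambda_R$ gives $h(s)\ge0.95s^{1/3}$. Since $R$ crosses $\overline h$ with probability $o(1)$, the probability in question lies, up to $o(1)$, between those for $R$ and the curves $(h\wedge\overline h)\pm e_n$. These shifts multiply $\lambda_R$ by $1+o(1)$, so Theorem 1 completes the proof. □

**Proof of Corollary 3.** Argue as for Corollary 1. In case (a), apply Theorem 2 to $h\vee\underline h$ on $[s_0',\bar s_n]$ with $s_0'\ge s_0$, and let first $n$ and then $s_0'$ tend to infinity. In case (b), apply it to $h$. □

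### 7.7 Proof of Theorem 3

For the curve (2) we have $\Lambda(s,z_q(s))=\exp(-\kappa s^{1/3}+O(\log s))$. Cover $[s,s+1]$ by $O(s^{1/6})$ short intervals. Proposition 1 gives, for each fixed $q$,

$$P\big(\sup_{[s,s+1]}R>z_q(s)\big)=\exp\big(-2\kappa s^{1/3}+O(\log s)\big). \tag{14}$$

Applied at the level where $\lambda_M=\exp(-4\kappa s^{1/3})$, it also gives

$$P\big(\sup_{[s,s+1]}M>1.4s^{1/3}\big)\le\exp(-3\kappa s^{1/3}). \tag{15}$$

Observe that $2\kappa\beta_*^{1/3}=1$.

By Komlós, Major and Tusnády (1975), we may construct the sample together with a Kiefer process $\mathbb K$ such that

$$\|\mathbb U_n-n^{-1/2}\mathbb K(n,\cdot)\|_\infty=O(n^{-1/2}\log^2n)\quad\text{a.s.}$$

The bridges $B_\tau=e^{-\tau/2}\mathbb K(e^\tau,\cdot)$ are stationary in $\tau$. With $Y=B_{\log n}$, the error in Lemma 4 is $O((\log n)^{-2/3})=O(s^{-2/3})$. This corresponds to a change of $o(1)$ in $q$.

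*(a)* Choose $\varepsilon>0$ with $2\kappa\beta^{1/3}(1+\varepsilon)<1$. Put $n_j=\lceil\exp(j^{1+\varepsilon})\rceil$ and $s_j=\beta(\log\log n_j)^3$. The bridges

$$B^{(j)}=\frac{\mathbb K(n_j,\cdot)-\mathbb K(n_{j-1},\cdot)}{\sqrt{n_j-n_{j-1}}}$$

are independent. For $B^{(j)}$ and $s=s_j$, the probability that the event in (14) occurs and the event in (15) does not is

$$j^{-2\kappa\beta^{1/3}(1+\varepsilon)+o(1)}.$$

By the second Borel–Cantelli lemma, this happens infinitely often.

Almost surely, $\|B_{\log n_j}-B^{(j)}\|_\infty\le\exp(-j^\varepsilon/3)$ for large $j$, while $s_j=O(\log^3j)$. So Lemma 1, with $\theta=e^{-2s_j/3}/s_j$, transfers these events to $B_{\log n_j}$ with error at most $4/s_j$. Lemma 4 gives $\limsup_jQ_{n_j}^\beta\ge q$. As $q$ is arbitrary, (a) follows.

*(b)* For integers $j$ and $s$, let $E_{j,s}$ be the event that some $B_\tau$ with $\tau\in[j,j+1]$ has

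$$\sup_{[s,s+1]}R>z_q(s)+4/s\qquad\text{or}\qquad\sup_{[s,s+1]}M>1.5s^{1/3}.$$

Cut $[j,j+1]$ into $s^5$ equal pieces, and let $\theta=e^{-2s/3}/s$. On a piece starting at $\tau_0$, the increments of $B_\tau-B_{\tau_0}$ within a fixed interval of length $2\theta$ have standard deviation $O(\theta^{1/2}s^{-5/2})$. By Dudley's bound their supremum has expectation of the same order.

Since $e^s\theta^2=\theta^{1/2}s^{-3/2}$, Gaussian concentration shows that the hypothesis of Lemma 1 holds throughout the piece, except with probability $C\theta^{-1}e^{-c_0s^2}$. Applying (14) and (15) at the $s^5$ starting points gives

$$P(E_{j,s})\le\exp(-2\kappa s^{1/3}+O(\log s)).$$

The sum over $s\ge\beta\log^3j-1$ is at most $j^{-2\kappa\beta^{1/3}+o(1)}$, which is summable in $j$. So almost surely only finitely many of these events occur. Lemma 4 gives $\limsup_nQ_n^\beta\le q$. As $q$ is an arbitrary real number, (b) follows. □
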